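# Sharp Limits for the Selection of Effect Type in Ordinal Regression with Many Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate in an ordinal regression model can have a zero, a global or a category-specific effect. Pößnecker & Tutz (2016) showed that these types can be selected consistently when the number $k$ of categories is fixed. We determine how far any method can go when $k$ grows with the sample size $n$. We consider logit models with bounded slopes, category probabilities at least of order $1/k$, and a fixed number $p$ of covariates whose density on a cube is bounded above and below.

In the adjacent categories model, uniformly consistent selection is possible if and only if $k=o(n^{2/3})$. For large $k$ and $n\ge k^{3/2}$, the smallest detectable deviation from a global effect has exact order $k^{3/4}n^{-1/2}$ if $p=1$, and
$$\min\{k^{1/2}n^{-1/3},\ k\,n^{-1/2}(\log k)^{-1/2-1/p}\}\qquad\text{if }p\ge2 .$$
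Thus a second covariate creates a cube-root regime. Under the same conditions, the order is $(\log k)^{1/4}n^{-1/2}$ in the cumulative model for $n\ge k$, and $k^{1/4}n^{-1/2}$ in the sequential model for $n\ge k^{3/2}$.

**Keywords:** Effect Type Selection, Adjacent Categories Model, Partial Proportional Odds Model, Ordinal Regression, Minimax Lower Bounds.

## 1. Introduction

The ordinal regression models that became standard after McCullagh (1980) describe each covariate by one slope. When this is inadequate, some covariates are given a separate slope for each response category, as in the partial proportional odds model of Peterson & Harrell (1990). The choice matters most for long scales, such as sum scores or finely recorded durations, because each category-specific effect then costs many parameters.

Several methods make this choice from the data. Brant (1990) compares separately fitted binary models, McKinley et al. (2015) use Bayesian model choice, and Wurm et al. (2021) penalize deviations from a common slope. Pößnecker & Tutz (2016) treat the cumulative, sequential and adjacent categories models in one framework. Their Theorem 3 states that the adaptive Effect Type Lasso (ETL) finds all effect types with probability tending to one. That theorem keeps the number $k$ of categories fixed and does not distinguish the three families.

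We ask how far this guarantee can be extended, by any method, when $k$ grows. We are not aware of earlier minimax rates for this problem. Under common conditions on the covariates, slopes and category probabilities, the three families behave very differently. The adjacent categories model needs a sample size of order $k^{3/2}$, although it has only order $k$ parameters. In this model, mixing effect types also has a cost of its own. Resolving a deviation of size $\varepsilon$ takes order $k^{3/2}\varepsilon^{-2}$ observations with one covariate, but order $k^{3/2}\varepsilon^{-3}$ with two, as long as $\varepsilon\ge k^{-1/2}\log^2k$. The lower bound holds even if the covariates are independent and the slopes of the second one are known.

Section 2 defines the models and the selection problem. Section 3 gives the minimax rates and the example behind them, and reviews related concepts. Section 4 describes a selector that attains the rates. The proofs are in the Appendix.

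## 2. Ordinal Response Models

### 2.1. Basic Models

Let $Y\in\{1,\dots,k\}$, let $q=k-1$, and let $F$ be the logistic distribution function. All three families can be written as
$$\log\frac{\mathbb P(Y\in A_t\mid \boldsymbol x)}{\mathbb P(Y\in B_t\mid \boldsymbol x)}=\eta_t(\boldsymbol x)=\beta_{t0}+\sum_{j=1}^p x_j\beta_{tj},\qquad t=1,\dots,q,\tag{1}$$
with the following sets.

| Model | $A_t$ | $B_t$ |
|---|---|---|
| cumulative | $\{1,\dots,t\}$ | $\{t+1,\dots,k\}$ |
| sequential | $\{t\}$ | $\{t+1,\dots,k\}$ |
| adjacent categories | $\{t\}$ | $\{t+1\}$ |

For a given family, let $\mathcal P$ be the set of laws of $(\boldsymbol x,Y)$ that satisfy (1) and the following conditions.

**C1:** $\boldsymbol x$ has a density $f$ on $[0,1]^p$ with $1/L\le f\le L$.

**C2:** $|\beta_{tj}|\le L$ for all $t$ and all $j\ge1$.

**C3:** $\mathbb P(Y=t)\ge 1/(Lk)$ for all $t$.

The density and the intercepts are unknown. Condition C3 excludes lower bounds that merely exploit empty categories.

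Throughout, $p$ and $L\ge L_0(p)$ are fixed and $k\ge k_0(p,L)$, where $L_0$ and $k_0$ are sufficiently large constants. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$ and $L$ and may change from line to line.

### 2.2. The Resolution of a Selector

Write $\boldsymbol\beta_{\bullet j}=(\beta_{1j},\dots,\beta_{qj})^\top$. The effect of $x_j$ is *zero* if this vector vanishes, *global* if it equals $\alpha_j\mathbf 1_q$ with $\alpha_j\neq0$, and *category-specific* otherwise. Its distance from a constant vector is
$$\Delta_j=\min_{\alpha}\Big(\frac1q\sum_{t=1}^q(\beta_{tj}-\alpha)^2\Big)^{1/2}.$$
We call $x_j$ *$\varepsilon$-separated* if its effect is zero, or global with $|\alpha_j|\ge\varepsilon$, or category-specific with $\Delta_j\ge\varepsilon$.

A *selector* uses $n$ independent observations to assign a type to each covariate. It has *resolution* $\varepsilon$ if, under every law in $\mathcal P$, it classifies all $\varepsilon$-separated covariates correctly with probability at least $2/3$. Let $\varepsilon^*=\varepsilon^*(n,k)$ be the infimum of the attainable resolutions. It is nonincreasing in $n$ and at most $L$.

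Lower bounds on $\varepsilon^*$ apply in particular to the ETL and to the general penalties of Pößnecker & Tutz (2016), however their weights and tuning parameters are chosen.

## 3. Minimax Rates for Effect Type Selection

### 3.1. The Adjacent Categories Model

Put $\Lambda=(\log k)^{1+2/p}$.

**Theorem 1.** *In the adjacent categories model under C1–C3, the following holds for all $n\ge1$.*

*a) **One covariate:** If $p=1$, then*
$$\varepsilon^{*2}\asymp\min\Big\{1,\ \frac{k^{3/2}}{n}\Big\}.$$

*b) **Several covariates:** If $p\ge2$, then*
$$\varepsilon^{*2}\asymp\min\Big\{1,\ \frac{k}{n^{2/3}},\ \frac{k^2}{n\Lambda}\Big\}.$$

*The lower bounds remain true if $\boldsymbol x$ is known to be uniform and $\boldsymbol\beta_{\bullet2},\dots,\boldsymbol\beta_{\bullet p}$ are known.*

In part b), the cube-root term determines the rate for $k^{3/2}\le n\le (k/\Lambda)^3$. The usual dependence on $n$ returns only after that.

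**Corollary 1.** *Consider the adjacent categories model under C1–C3, with $k=k_n\ge k_0$. The following are equivalent.*

*(i) For every fixed $\varepsilon>0$, there are selectors whose probability of misclassifying an $\varepsilon$-separated covariate tends to zero uniformly over $\mathcal P$.*

*(ii) $k_n=o(n^{2/3})$.*

### 3.2. The Cumulative and Sequential Models

**Theorem 2.** *Under C1–C3, the following holds for every fixed $p\ge1$.*

*a) In the cumulative model with $n\ge k$, one has $\varepsilon^{*2}\asymp\sqrt{\log k}/n$.*

*b) In the sequential model with $n\ge k^{3/2}$, one has $\varepsilon^{*2}\asymp\sqrt k/n$.*

### 3.3. The Spread of the Covariates Within a Category

The information on the slopes of the $t$-th binary model in (1) depends on how much $\boldsymbol x$ varies among the observations that enter it. Define
$$\boldsymbol\Sigma_t=\operatorname{Cov}(\boldsymbol x\mid Y\in A_t),\qquad v_t=1/\lambda_{\min}(\boldsymbol\Sigma_t).$$
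In the adjacent categories model, bounded slopes can add up to order $k$ along the scale. The response can then locate the covariates very precisely, which makes $v_t$ large. The next theorem limits this effect.

**Theorem 3.** *Under C1–C3 there is a constant $C_1\ge1$ such that, for $t=1,\dots,q$:*

*a) In the cumulative model, $v_t\le C_1$. In the sequential model, $v_t\le C_1\log^2\frac{ek}{k-t}$.*

*b) In the adjacent categories model, $\sum_t v_t\le C_1k^2$.*

*c) In the adjacent categories model with $p=1$, $v_t\le C_1k$.*

*d) In the adjacent categories model with $p\ge2$, $v_t\le C_1(k/\Lambda)^2$.*

With one covariate, no category can take much more than an equal share of the bound in b). With several covariates, a few categories can take a constant fraction of it. We call category $t$ *$\sigma$-thin* if, for some $c_t\in[0,1]$,
$$\mathrm E\big[|x_1-c_t|^i\,\mathbb 1(Y=t)\big]\le C\sigma^i/k,\qquad i=2,4.\tag{2}$$

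**Theorem 4.** *Let $p\ge2$, and let $R$ be an integer with $C_0\Lambda\le R\le\sqrt k/4$. There is an adjacent categories model with uniform covariates in which*

*(i) $x_1$ has the global effect $-1$, and all slopes lie in $[-1,1]$;*

*(ii) every category has probability at least $c/k$;*

*(iii) at least $R^2/4$ pairwise non-adjacent categories in $\{2,\dots,k-1\}$ are $(R/k)$-thin.*

*The constants $C_0$, $c$ and the constant in (2) depend only on $p$.*

The construction traps short runs of categories between two distant categories, which confine them to a narrow range of $x_1$. The categories in between would destroy this confinement. Category-specific effects of $x_2,\dots,x_p$ move them to other parts of the cube. The room that this requires produces the exponent $1+2/p$.

A condition such as C1 cannot simply be dropped, as a single dummy variable shows. Let $Y$ be uniform and $\mathbb P(x=1\mid Y=t)=F(\gamma_t)$. This is an adjacent categories model with slopes $\gamma_t-\gamma_{t+1}$. With $u_t=t-(k+1)/2$, compare
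$$\gamma_t=u_t\qquad\text{and}\qquad\gamma_t=u_t+\operatorname{sgn}(u_t)(|u_t|-k/4)_+ .$$
The first effect is global, the second has $\Delta_1\ge1/3$ for large $k$, and $\mathbb P(x=1)=1/2$ in both cases. The two laws have total variation distance at most $e^{-k/4}$, so telling them apart requires $n\ge e^{k/4}/3$.

### 3.4. Related Concepts

Our lower bounds use the method of random signs (Ingster & Suslina, 2003). In Gaussian sequence models with unequal variances, the squared detection radius is governed by the Euclidean norm of the vector of variances (Laurent et al., 2012). Given the $v_t$, our rates are of the kind that this theory suggests. The main work here is to determine which $v_t$ an ordinal model can produce, which is done in Theorems 3 and 4. Fu & Yang (2026) give lower bounds that depend on the number of ordinal categories, but for parameter estimation in transfer learning.

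The example for $p=1$ is a discretized normal model, in the spirit of Goodman (1981). Its alternatives change the category scores, as in the stereotype model of Anderson (1984).

A multinomial logit model can also be viewed as an entropic optimal transport plan. In that setting, Chewi & Pooladian (2023) control conditional covariances by the Cramér–Rao inequality, an idea that we use for Theorem 3a) and b). Choosing intercepts by convex minimization to obtain prescribed masses is a smooth version of the method of Aurenhammer et al. (1998).

The selector below combines the separate binary fits of Brant (1990) with sample splitting for quadratic functionals (cf. Bickel & Ritov, 1988). Its analysis uses the bound $|F''|\le F'$, as in Bach (2010).

## 4. A Selector That Attains the Rates

Let $\bar v_t$ be the bound on $v_t$ in Theorem 3a) or c). For the adjacent categories model with $p\ge2$, put instead
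$$\bar v_t=C_1\min\{n^{2/3},(k/\Lambda)^2\}.$$
Split the sample into three parts of size $\lfloor n/3\rfloor$.

**Screen.** In the first part, compute the empirical covariance matrix $\hat{\boldsymbol\Sigma}_t$ of $\boldsymbol x$ among the observations with $Y\in A_t$, using zero if there are none. Let $T=\{t:\lambda_{\min}(\hat{\boldsymbol\Sigma}_t)\ge1/(2\bar v_t)\}$.

**Fit.** In each of the other two parts, fit the $q$ binary models (1) separately by maximum likelihood, using zero when there is no unique maximizer. Clip the slopes at $\pm C_2\sqrt{\bar v_t}$, where $C_2$ is a large constant. Call the results $\hat{\boldsymbol\beta}'$ and $\hat{\boldsymbol\beta}''$.

**Decide.** Let $\boldsymbol\Pi_0$ be the orthogonal projection onto the vectors supported on $T$. Let $\boldsymbol\Pi_1$ be the orthogonal projection onto those that also sum to zero. Put
$$U_{ji}=q^{-1}\,\hat{\boldsymbol\beta}_{\bullet j}'^{\top}\boldsymbol\Pi_i\,\hat{\boldsymbol\beta}''_{\bullet j},\qquad i=0,1 .$$
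Declare the effect of $x_j$ category-specific if $U_{j1}>\varepsilon^2/2$. Otherwise, declare it global if $U_{j0}>\varepsilon^2/2$, and zero if not.

**Theorem 5.** *Assume C1–C3, with $n\ge k$ in the cumulative model and $n\ge k^{3/2}$ in the other two. Let $r^2$ be the rate stated for $\varepsilon^{*2}$ in Theorem 1 or 2. For every $\varepsilon>0$, this selector misclassifies an $\varepsilon$-separated covariate with probability at most $Cr/\varepsilon$.*

## 5. Concluding Remarks

Under C1–C3, no method that covers all three ordinal logit families can select effect types uniformly consistently beyond $k=o(n^{2/3})$, and this range is attainable. The obstacle is the adjacent categories model. There, the category-specific effect of one covariate can make the type of another harder to determine by a power of $n$.

The results concern fixed $p$ and the logit link. The selector uses $L$ and $\varepsilon$ and serves to prove sharpness; we do not claim that the ETL attains the same rates. We have not determined the rates for the sequential model with $n<k^{3/2}$ or the cumulative model with $n<k$.

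## A. Proofs

Sections A.1 and A.2 use Theorems 4 and 5, which are proved independently of them in Sections A.3–A.5. All models built for the lower bounds have uniform covariates, slopes in $[-2,2]$ and category probabilities at least $c(p)/k$. This determines $L_0(p)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### A.1. Proof of Theorem 1 and Corollary 1

The upper bounds follow from Theorem 5 and $\varepsilon^*\le L$. By monotonicity in $n$, it suffices to prove the lower bounds for $n\ge k^{3/2}$.

**Lemma 1.** *Let $x_1$ have effect zero or the global effect $-1$ under $P_0\in\mathcal P$, and let $\varepsilon\le1$. For $\boldsymbol\xi\in\{\pm1\}^M$, let $P_\xi\in\mathcal P$ satisfy $\Delta_1\ge\varepsilon$ and*
$$\frac{dP_\xi}{dP_0}=1+\sum_{a=1}^M\xi_aS_a+\varrho_\xi,\qquad \mathrm E_0S_a=0,\qquad\Big|\sum_a\xi_aS_a\Big|\le\frac12 .$$
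*Put $\mathcal I=(\mathrm E_0S_aS_b)_{a,b}$. If $n\|\mathcal I\|_F$ and $n\max_\xi\mathrm E_0\varrho_\xi^2$ are below a small absolute constant, then $\varepsilon^*\ge\varepsilon$.*

*Proof.* Let $\tilde P_\xi=(1+\sum_a\xi_aS_a)P_0$, which is a probability measure. Since $\chi^2(P_\xi,\tilde P_\xi)\le2\mathrm E_0\varrho_\xi^2$, the $n$-fold products of $P_\xi$ and $\tilde P_\xi$ are within $1/8$ in total variation.

The uniform mixture of the $\tilde P_\xi^{\,n}$ has a likelihood ratio with respect to $P_0^n$ whose second moment is
$$\mathrm E(1+\boldsymbol\xi^\top\mathcal I\boldsymbol\xi')^n\le \mathrm Ee^{n\boldsymbol\xi^\top\mathcal I\boldsymbol\xi'}\le\det(\boldsymbol I-n^2\mathcal I^2)^{-1/2}\le e^{n^2\|\mathcal I\|_F^2}.$$
Here $\boldsymbol\xi,\boldsymbol\xi'$ are independent uniform sign vectors. The second inequality replaces them in turn by standard normal vectors, using $\cosh u\le e^{u^2/2}$.

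Hence the mixture of the $P_\xi^n$ is within $1/4$ of $P_0^n$. A selector with resolution $\varepsilon$ would require a distance of at least $1/3$. □

• **Perturbing thin categories.** Suppose $P_0$ satisfies (i) and (ii) of Theorem 4 and has a set $\mathcal T\subset\{2,\dots,k-1\}$ of $M$ pairwise non-adjacent $\sigma$-thin categories. For $\delta\le1/4$, put
$$Z_t=\delta(x_1-c_t)\mathbb 1(Y=t),\qquad Z=\sum_{t\in\mathcal T}\xi_tZ_t,\qquad \frac{dP_\xi}{dP_0}=\frac{e^Z}{\mathrm E_0[e^Z\mid\boldsymbol x]} .$$
This is again an adjacent categories model, and its probabilities are at least half of the original ones. The only slopes that change are $\beta_{t1}=-1+\delta\xi_t$ and $\beta_{t-1,1}=-1-\delta\xi_t$ for $t\in\mathcal T$. Thus $\Delta_1^2=2M\delta^2/q$.

Take $S_t=Z_t-\mathrm E_0[Z_t\mid\boldsymbol x]$. Then $|\sum_t\xi_tS_t|\le2\delta$ and $0\preceq\mathcal I\preceq\operatorname{diag}(\mathrm E_0Z_t^2)$. Taylor expansion gives $|\varrho_\xi|\le C(Z^2+\mathrm E_0[Z^2\mid\boldsymbol x])$. By (2),
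$$\|\mathcal I\|_F\le C\sqrt M\delta^2\sigma^2/k,\qquad \mathrm E_0\varrho_\xi^2\le CM\delta^4\sigma^4/k .$$
Choose $\delta^2=c\min\{1,k/(n\sqrt M\sigma^2)\}$ with $c$ small. Since $n\ge k$, Lemma 1 applies and yields
$$\varepsilon^{*2}\ge c\min\Big\{\frac Mk,\ \frac{\sqrt M}{n\sigma^2}\Big\}.\tag{3}$$

**Case I ($p=1$).** Let $x$ be uniform and $\mathbb P(Y=t\mid x)\propto\exp\{-(t-kx)^2/(2k)\}$. The effect is $-1$, and the normalizing sum has order $\sqrt k$ throughout $[0,1]$. So every category has probability of order $1/k$ and is $k^{-1/2}$-thin, with $c_t=t/k$. Apply (3) to every second interior category.

**Case II ($p\ge2$).** Theorem 4 and (3) give $\varepsilon^{*2}\ge c\min\{R^2/k,\ k^2/(nR)\}$. Since $kn^{-1/3}\le\sqrt k$, there is an admissible $R\asymp\max\{kn^{-1/3},\Lambda\}$. This choice proves b).

For Corollary 1, if $k_n=o(n^{2/3})$, then $r\to0$ in Theorem 5. Otherwise, Theorem 1 bounds $\varepsilon^*$ away from zero along a subsequence. □

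### A.2. Proof of Theorem 2

The upper bounds follow from Theorem 5. For the lower bounds, all slopes vanish under $P_0$, and only those of $x_1$ are perturbed. At most $q/2$ of them will be nonzero. The Cauchy–Schwarz inequality then gives $\Delta_1^2\ge(2q)^{-1}\sum_t\beta_{t1}^2$.

**Case I (cumulative model).** Let $F(\beta_{t0})=G_t=t/k$ and $M=\lfloor\log_2k\rfloor-2$. Put
$$\beta_{t1}=\sum_{a=1}^M\xi_a\delta_a\Big(\frac12-\Big|\frac t{2^a}-\frac32\Big|\Big)_+,\qquad\delta_a=\delta\sqrt{k/2^a},\qquad\delta^2=\frac c{n\sqrt M}.$$
All $\delta_a$ are small because $n\ge k$, and $\Delta_1^2\asymp M\delta^2$.

For $G\in[0,1]$ and $|z|\le1$,
$$\frac{Ge^z}{1-G+Ge^z}=G+G(1-G)z+Gz^2\Psi(G,z)$$
with $\Psi$ smooth. The likelihood ratio at $Y=t$ is $k$ times the increment of this expression from $(G_{t-1},\beta_{t-1,1}x_1)$ to $(G_t,\beta_{t1}x_1)$.

On the block $2^a<t\le2^{a+1}$, both slopes are at most $\delta_a$ in absolute value, they differ by at most $\delta_a2^{-a}$, and $G_t\le2^{a+1}/k$. So the ratio is $1+\xi_aS_a+O(\delta_a^2)$, with a linear term $S_a=O(\delta_a)$. Outside the blocks the ratio is one. In particular, all conditional probabilities are at least $1/(2k)$, and the model is valid.

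The $S_a$ have disjoint supports, and they have mean zero by telescoping. Hence $\|\mathcal I\|_F\le C\sqrt M\delta^2$ and $\mathrm E_0\varrho_\xi^2\le C\sum_a2^a\delta_a^4/k\le Ck\delta^4$. Lemma 1 gives the claim.

**Case II (sequential model).** Let $F(\beta_{t0})=h=1/(k+1)$. Put $\beta_{t1}=\delta\xi_t$ for $t\le q/2$, where $\delta^2=c\sqrt k/n$. The log likelihood ratio is
$$\sum_{t\le q/2}\Big[\mathbb 1(Y=t)\delta\xi_tx_1-\mathbb 1(Y\ge t)\log\big(1+h(e^{\delta\xi_tx_1}-1)\big)\Big]=\sum_{t\le q/2}\xi_tS_t+O(\delta^2),$$
where $S_t=\delta x_1\{\mathbb 1(Y=t)-h\mathbb 1(Y\ge t)\}$.

These scores are centered and orthogonal, with $\mathrm E_0S_t^2\le\delta^2/k$ and $|\sum_t\xi_tS_t|\le2\delta$. Thus $\|\mathcal I\|_F\le\delta^2/\sqrt k$ and $|\varrho_\xi|\le C\delta^2$. Since $\Delta_1\asymp\delta$ and $n\ge k$, Lemma 1 gives the claim. □

### A.3. Proof of Theorem 3

In all three families, $\mathbb P(Y\in A_t\mid\boldsymbol x)$ is log-concave in $\boldsymbol x$. In the adjacent categories model this includes $A_k=\{k\}$. Define the convex function
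$$h_t(\boldsymbol x)=\max_{[0,1]^p}\log\mathbb P(Y\in A_t\mid\cdot)-\log\mathbb P(Y\in A_t\mid\boldsymbol x).$$
Let $\boldsymbol x_t$ be a zero of $h_t$, and let $\nu_t$ be the law of $\boldsymbol x$ given $Y\in A_t$. Its density is proportional to $fe^{-h_t}$. The following facts are standard, and we include their proofs.

**Lemma 2.** *One has*

*(i) $\mathrm E_{\nu_t}e^{h_t/2}\le C$;*

*(ii) $\|\boldsymbol\Sigma_t^{-1/2}(\boldsymbol x-\boldsymbol x_t)\|\le C(1+h_t(\boldsymbol x))$ on the cube;*

*(iii) $v_t\le C(1+\mathrm E_{\nu_t}\|\nabla h_t\|^2)$.*

*Proof.* Let $S=\{h_t\le1\}$. By convexity, $\{h_t\le z\}\subset\boldsymbol x_t+z(S-\boldsymbol x_t)$ for $z\ge1$. Hence $\int e^{-h_t}$ and $\int e^{-h_t/2}$ both have order $\operatorname{vol}S$, which gives (i).

It also follows that $\nu_t$ dominates a constant multiple of the uniform law on $S$. For a unit vector $\boldsymbol a$, shrink $S$ by the factor $1/4$ towards a maximizer and towards a minimizer of $\boldsymbol a^\top\boldsymbol x$ on $S$. Both copies have $\nu_t$-mass at least $c$, and they are separated by half the width of $S$ in direction $\boldsymbol a$. This width is therefore at most $C(\boldsymbol a^\top\boldsymbol\Sigma_t\boldsymbol a)^{1/2}$. Together with the inclusion above, this gives (ii).

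For (iii), let $g^2=e^{-h_t}/\int e^{-h_t}$ and $J=\mathrm E_{\nu_t}\|\nabla h_t\|^2$. Reflection in the faces of the cube and a smooth cutoff extend $g$ to a compactly supported function $G$ with $\|G\|_2\le C$ and $\|\nabla G\|_2\le C\sqrt{1+J}$. The integral of $G^2$ over any hyperplane is at most $2\|G\|_2\|\nabla G\|_2$. So every unit projection of $\nu_t$ has density at most $C\sqrt{1+J}$, and hence variance at least $c/(1+J)$. □

• **Part a).** In the cumulative model, $\|\nabla h_t\|\le C$.

In the sequential model, let $H=-\log\mathbb P(Y\ge t\mid\boldsymbol x)=\sum_{u<t}\log(1+e^{\eta_u})$. Since $F(\eta)\le\log(1+e^\eta)$, we have $\|\nabla H\|\le CH$. By this and C3,
$$\max H\le C\min H\le C\log\frac{Lk}{k-t}.$$
Moreover $\|\nabla h_t\|\le C(1+H)$. In both models, apply Lemma 2(iii).

• **Part b).** Write $\mathbb P(Y=t\mid\boldsymbol x)=\exp\{\theta_t+\boldsymbol\gamma_t^\top\boldsymbol x-\psi(\boldsymbol x)\}$, where $\gamma_{tj}-\gamma_{t+1,j}=\beta_{tj}$. Then
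$$\sum_t\mathbb P(Y=t\mid\boldsymbol x)(\partial_jh_t)^2=\operatorname{Var}(\gamma_{Yj}\mid\boldsymbol x)=\partial_j^2\psi .$$
The integral of this over $x_j\in[0,1]$ is an increment of $\partial_j\psi=\mathrm E[\gamma_{Yj}\mid\boldsymbol x]$, so it is at most $Lk$. Therefore $\sum_t\mathbb P(Y=t)\,\mathrm E_{\nu_t}\|\nabla h_t\|^2\le Ck$. Now use C3 and Lemma 2(iii).

• **Part c).** Let $\sigma=v_t^{-1/2}$, and let $\bar x$ be the mean of $\nu_t$. Lemma 2 gives $\mathrm E_{\nu_t}e^{c|x-\bar x|/\sigma}\le C$. By Jensen's inequality,
$$d\nu_u/d\nu_t\le e^{(\gamma_u-\gamma_t)(x-\bar x)}.$$
So every $\nu_u$ with $|u-t|\le c/(2L\sigma)$ puts mass at least $1/2$ on $\{|x-\bar x|\le C\sigma\}$. There are at least $\min\{k,c/(2L\sigma)\}$ such categories. Conditions C1 and C3 give $\min\{k,1/\sigma\}/k\le C\sigma$, and hence $\sigma^2\ge c/k$.

• **Part d).** Let $\sigma=v_t^{-1/2}$, and let $\boldsymbol a$ be a corresponding unit eigenvector of $\boldsymbol\Sigma_t$. We may assume $\sigma\le k^{-1/2}$.

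For $i\ge0$, let $S_i=\{h_t\le2^i\}$, and let $K_i$ be its projection onto $\boldsymbol a^\perp$. By Lemma 2(ii), $S_i$ has width at most $C\sigma2^i$ in direction $\boldsymbol a$. For $i\ge1$, let $d_i$ be the Hausdorff distance between $K_{i+1}$ and $K_{i-1}$, and let $w_i=\operatorname{vol}_{p-1}(K_{i+1}\setminus K_{i-1})$. We claim that
$$\sum_iw_i\le C,\qquad\sum_id_i^{p/2}\le C.\tag{4}$$
The first sum telescopes. For the second, let $\mathcal B$ be the ball of radius $\sqrt p$ in $\boldsymbol a^\perp$. By convexity, $(K_{i+1}+\mathcal B)\setminus(K_{i-1}+\mathcal B)$ contains a cap of height $d_i$ of a translate of $\mathcal B$. This cap has volume at least $cd_i^{p/2}$, and the volumes of these differences telescope as well.

Let $m$ be an integer with $1\le m\le c\sqrt k$. Put $E_m=\bigcup_{|u-t|\le m}\{h_u\le C'\}$, where Lemma 2(i) lets us choose $C'$ with $\nu_u(h_u\le C')\ge1/2$ for all $u$. By C1 and C3, $\operatorname{vol}E_m\ge cm/k$. The function $h_t-h_u$ is affine with gradient of norm at most $Cm$. Therefore
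$$h_t(\boldsymbol x)-h_t(\boldsymbol x')\le C'+Cm\|\boldsymbol x-\boldsymbol x'\|\qquad(\boldsymbol x\in E_m,\ \boldsymbol x'\in[0,1]^p).$$

Fix $i_0\ge1$ with $2^{i_0}\ge4C'$. For $i\ge i_0$, a point of $E_m\cap(S_{i+1}\setminus S_i)$ then has distance at least $c2^i/m$ from every point of $S_{i-1}$. The component of their difference along $\boldsymbol a$ is at most $C\sigma2^i$, and $m\sigma$ is small. So the projection of the point has distance at least $c2^i/m$ from $K_{i-1}$.

Consequently $E_m\cap(S_{i+1}\setminus S_i)$ is empty unless $2^i\le Cmd_i$, and its volume is at most $C\sigma2^iw_i$. Since $\operatorname{vol}S_{i_0}\le C\sigma$, we obtain
$$\frac c{k\sigma}\le\frac1m+\sum_{i:\,2^i\le Cmd_i}\frac{2^iw_i}m .$$
Raise this to the power $\theta=p/(p+2)$, use subadditivity, and sum over the powers of two $m\le c\sqrt k$. The sums over $m$ on the right are geometric, so
$$\frac{c\log k}{(k\sigma)^\theta}\le C+C\sum_i(d_iw_i)^\theta\le C+C\sum_i\big(d_i^{p/2}+w_i\big)\le C,$$
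by Young's inequality and (4). Thus $k\sigma\ge c(\log k)^{1/\theta}=c\Lambda$. □

### A.4. Proof of Theorem 4

In this section, constants depend only on $p$. Write $\boldsymbol x=(x,\boldsymbol y)$ with $\boldsymbol y\in[0,1]^{p-1}$. Let $N$ be the least integer with $N^p\ge\log_2k+2$, and choose $C_0$ so that $R\ge N^{p+2}$. Put
$$s=\lfloor k/R\rfloor,\qquad K=3k,\qquad\omega=2s/K,\qquad\ell^*=\lfloor\log_2(sN^{-p})\rfloor .$$
For large $k$ we have $R\ge12$, $s\ge2R$, $s^2\ge K$ and $1\le\ell^*\le\log_2k$. The *level* of an integer $i\in[1,2^{\ell^*}]$ is $\lfloor\log_2i\rfloor$.

• **Regions for the other covariates.** We construct sets $Q_{-1},\dots,Q_{\ell^*}\subset[0,1]^{p-1}$ and affine functions $\varphi_0=0,\varphi_1,\dots,\varphi_{2^{\ell^*}}$ with three properties.

(P1) $Q_{-1}$ and $Q_{\ell^*}$ have volume $1/4$. The other sets have volume at least $cN^{-p}$.

(P2) All partial derivatives of $\varphi_{i+1}-\varphi_i$ lie in $[-1,1]$.

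(P3) If $i$ has level $\ell$, $\boldsymbol y\in Q_\ell$ and $\boldsymbol y'\in Q_j$ with $j<\ell$, then
$$\varphi_i(\boldsymbol y)-\varphi_i(\boldsymbol y')\ge\lambda_\ell:=\frac{2^\ell}{10240\,pN^2}.$$

Rescale the coordinates of $\boldsymbol y$ to $(z,\boldsymbol u)\in[-40pN^2,40pN^2]\times[0,2N]^{p-2}$. For $p=2$, all terms involving $\boldsymbol u$ are absent and the grid below is a single point.

Take a path with unit steps that visits each point of $\{1,\dots,N\}^{p-2}$ once. Sweep through it $N^2$ times, alternately forwards and backwards, repeating the endpoint at each turn. Call the resulting points $\boldsymbol b_0,\dots,\boldsymbol b_{N^p-1}$, and put $\boldsymbol b_{-1}=\boldsymbol b_0$. Let $e_\ell\in\{0,\dots,N^2-1\}$ be the number of the sweep that contains index $\ell$. Let $\boldsymbol d(\cdot)$ be the piecewise linear path with $\boldsymbol d(\ell+\frac14)=\boldsymbol b_\ell$. Define
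$$\varphi_i=\frac{i\,\{z+2\boldsymbol d(\log_2i)^\top\boldsymbol u\}}{80pN^2},\qquad Q_{-1}=\{z\le-20pN^2\},\qquad Q_{\ell^*}=\{z\ge20pN^2\},$$
$$Q_\ell=\Big\{\|\boldsymbol u-\boldsymbol b_\ell\|\le\tfrac1{16},\ \ 0\le z+\|\boldsymbol u\|^2-2e_\ell\le\tfrac1{128}\Big\},\qquad0\le\ell<\ell^* .$$

Property (P1) is immediate. In the unit cube coordinates, the slopes of $\varphi_i$ are $i$ and the entries of $i\,\boldsymbol d(\log_2i)/(20pN)$. Their increments in $i$ are $1$ and at most $(N+2)/(20pN)$ in absolute value, which gives (P2).

For (P3), let $\boldsymbol d=\boldsymbol d(\log_2i)$. It suffices to show that $z+2\boldsymbol d^\top\boldsymbol u$ is larger at $\boldsymbol y$ than at $\boldsymbol y'$ by at least $1/128$. This is clear if $j=-1$ or $\ell=\ell^*$, since $0\le2\boldsymbol d^\top\boldsymbol u\le4pN^2$, and $|z|\le6pN^2$ on the intermediate sets. Otherwise, use
$$z+2\boldsymbol d^\top\boldsymbol u=(z+\|\boldsymbol u\|^2)+\|\boldsymbol d\|^2-\|\boldsymbol d-\boldsymbol u\|^2 .$$
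If $e_j<e_\ell$, the difference is at least $2-\frac1{128}-(\frac{13}{16})^2$.

If $e_j=e_\ell$, then $\boldsymbol b_j\notin\{\boldsymbol b_\ell,\boldsymbol b_{\ell+1}\}$. The point $\boldsymbol d$ is either within $1/4$ of $\boldsymbol b_\ell$, or on the grid edge towards $\boldsymbol b_{\ell+1}$ and within $3/4$ of $\boldsymbol b_\ell$. In both cases $\|\boldsymbol d-\boldsymbol b_j\|\ge\|\boldsymbol d-\boldsymbol b_\ell\|+\frac14$. Hence $\|\boldsymbol d-\boldsymbol u'\|\ge\|\boldsymbol d-\boldsymbol u\|+\frac18$, and the difference is at least $\frac1{64}-\frac1{128}$.

• **A periodic model.** For now, allow all categories $t\in\mathbb Z$ and all $x\in\mathbb R$. Write $t=t_0+m$ with $t_0\in2s\mathbb Z$ and $-s<m\le s$. Call $t$ a *wall* if $m=s$, *trapped* if $|m|\le R$, and a *filler* otherwise.

For a filler, put $i_m=\min\{|m|-R,\ s-|m|,\ 2^{\ell^*}\}$ and give it the level of $i_m$. For walls and trapped categories, put $i_m=0$. Let the conditional probabilities be proportional to the weights
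$$w_t(x,\boldsymbol y)=a_m\,g_t(x)\,e^{\varphi_{i_m}(\boldsymbol y)},\qquad g_t(x)=e^{-(t-Kx)^2/(2K)} .$$
Then $\log(w_t/w_{t+1})$ is affine. Its slope in $x$ is $-1$, and its other slopes lie in $[-1,1]$ by (P2).

The *mass* of a category is the integral of its probability over $\mathbb R\times[0,1]^{p-1}$. By periodicity, this equals the integral of the probability of its residue class modulo $2s$ over one cell $\Omega=[0,\omega]\times[0,1]^{p-1}$.

Set $a_s=1$, and let $W(x)$ be the total weight of the walls. For trapped categories, set $a_m=(6R)^{-1}e^{(m^2-s^2)/(2K)}$. With $\tau=x-t_0/K$, this gives
$$\frac{w_t}{g_{t_0-s}+g_{t_0+s}}=\frac{e^{m\tau}}{12R\cosh(s\tau)}\le\frac{e^{-s|\tau|/2}}{6R}.\tag{5}$$
In particular, the total trapped weight is at most $W$.

Let $c_1<1/3$ be a constant to be chosen below. For the fillers, choose $\vartheta_m=\log a_m$ to minimize
$$\int_\Omega\log\sum_tw_t\ -\ \frac{c_1}k\sum_{m\text{ filler}}\vartheta_m .$$
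A minimizer exists. Indeed, put $\vartheta^+=\max\{0,\max_m\vartheta_m\}$. Up to an additive term that does not depend on the $\vartheta_m$, the objective is at least
$$\Big(\omega-\frac{2sc_1}k\Big)\vartheta^++\frac{c_1}k\sum_m(\vartheta^+-\vartheta_m),$$
which is coercive. The first order conditions say that every filler has mass exactly $c_1/k$.

• **The fillers are light on $Q_{-1}$.** Let $\rho_\ell(x,\boldsymbol y)$ be the total weight of the fillers of level $\ell$, divided by $W(x)$.

We first note that $\log\rho_\ell$ is $2s$-Lipschitz in $x$. For sums over one residue class $m$,
$$\Big(\log\sum g_t\Big)'=\mu(x)-Kx,\qquad\mu(x)=\frac{\sum tg_t(x)}{\sum g_t(x)} .$$
The mean $\mu$ is increasing, and by symmetry it equals $Kx$ whenever $Kx\in m+s\mathbb Z$. So this derivative lies in $[-s,s]$ for every class, including that of the walls. The Lipschitz bound follows.

Put $\kappa_\ell=\frac14\min\{\lambda_\ell,1/\lambda_\ell\}$, so that $\sum_\ell\kappa_\ell\le1$. We show by downward induction on $\ell=\ell^*,\dots,0$ that, if $c_1$ is small,
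$$\rho_\ell\le\kappa_\ell\quad\text{on }\mathbb R\times(Q_{-1}\cup\dots\cup Q_{\ell-1}).\tag{6}$$
Suppose (6) holds for all higher levels but fails for $\ell$ at $(x_0,\boldsymbol y')$. Consider the set where $\boldsymbol y\in Q_\ell$ and $|x-x_0|\le(1+\lambda_\ell)/(4s)$. On this set, (P3) and the Lipschitz bound give
$$\rho_\ell\ge\kappa_\ell e^{(\lambda_\ell-1)/2}\ge c\min\{\lambda_\ell,1\}.$$
On the same set, the walls, the trapped categories and the higher levels together weigh at most $3W$. So the fillers of level at most $\ell$ have total probability at least $c\min\{\lambda_\ell,1\}$ there. Integrate over at most one period and use $\omega\ge2/s$. The residue classes of these fillers then have total mass at least
$$c\operatorname{vol}(Q_\ell)\min\{\lambda_\ell/s,\ \omega\}.\tag{7}$$

If $\ell<\ell^*$, there are at most $8\cdot2^\ell$ such classes. Expression (7) is at least $c2^\ell/k$, because $N^{p+2}s\le k$ and $2^\ell\le sN^{-p}$.

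If $\ell=\ell^*$, there are at most $2s$ such classes. Expression (7) is at least $cs/k$, because $\lambda_{\ell^*}/s\ge cN^{-p-2}\ge cs/k$.

In both cases, the average mass per class is at least $c_2/k$, where $c_2$ does not depend on $c_1$. Choosing $c_1<c_2$ gives a contradiction and proves (6).

It follows that the total weight is at most $3W$ on $\mathbb R\times Q_{-1}$. Each wall therefore has mass at least $\omega/12$. For $|\tau|\le1/s$ and odd $j\ge1$, the inequality $s^2\ge K$ gives
$$g_{t_0\pm js}/g_{t_0\pm s}\le e^{-(j^2-1)/2+j-1}.$$
Thus $W\le C(g_{t_0-s}+g_{t_0+s})$ for such $\tau$. By the equality in (5), each trapped category has mass at least $c/(Rs)\ge c/k$.

• **Restriction to $k$ categories.** Keep only $t=k+1,\dots,2k$ and $x\in[0,1]$. Deleting categories increases the probabilities of the remaining ones.

In the periodic model, the probability of a retained $t$ is at most $g_t/g_{t+2s}$ and at most $g_t/g_{t-2s}$. These ratios are bounded by $e^{-2s(x-3/4)}$ and $e^{-2s(1/4-x)}$, respectively. So the mass lost outside $x\in[0,1]$ is at most $e^{-s/2}=o(1/k)$. After relabelling the categories, this proves (i) and (ii).

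At least $R/2-3\ge R/4$ centers $t_0$ have both walls $t_0\pm s$ among the retained categories. For the trapped categories at these centers, the right side of (5) still bounds the conditional probability. Integration gives (2) with $c_t=t_0/K$ and $\sigma=R/k$. Taking the even offsets $m$ yields at least $R$ non-adjacent categories per center, which proves (iii). □

### A.5. Proof of Theorem 5

Within this proof we write $n$ for the size of one part, which affects only constants. Fix a covariate $j$.

• **Expansion of one binary fit.** Put
$$I_t=\mathbb 1(Y\in A_t\cup B_t),\qquad e_t=\mathbb 1(Y\in A_t)-I_tF(\eta_t),\qquad m_t=\mathrm E[I_tF'(\eta_t)],\qquad n_t=nm_t .$$
By C2, each of $F(\eta_t)$ and $1-F(\eta_t)$ varies by at most a constant factor over the cube. Hence
$$m_t\asymp\min\{\mathbb P(Y\in A_t),\mathbb P(Y\in B_t)\}.$$
For the same reason, the law $\tilde\nu_t$ of $\boldsymbol x$ under the weight $I_tF'(\eta_t)/m_t$ is within constant factors of $\nu_t$. Let $\tilde{\boldsymbol x}_t$ and $\tilde{\boldsymbol\Sigma}_t$ be its mean and covariance, so that $c\boldsymbol\Sigma_t\preceq\tilde{\boldsymbol\Sigma}_t\preceq C\boldsymbol\Sigma_t$. By Lemma 2, the vector $\boldsymbol z=(1,\tilde{\boldsymbol\Sigma}_t^{-1/2}(\boldsymbol x-\tilde{\boldsymbol x}_t))$ satisfies $\mathrm E_{\tilde\nu_t}e^{c\|\boldsymbol z\|}\le C$.

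Parametrize the predictor as $\eta_t+\boldsymbol\vartheta^\top\boldsymbol z$. With sums over the observations and a small constant $a>0$, define
$$\boldsymbol s=\frac1{n_t}\sum e_t\boldsymbol z,\qquad\boldsymbol H(\boldsymbol\vartheta)=\frac1{n_t}\sum I_tF'(\eta_t+\boldsymbol\vartheta^\top\boldsymbol z)\boldsymbol z\boldsymbol z^\top,\qquad\Gamma=\frac1{n_t}\sum I_tF'(\eta_t)\|\boldsymbol z\|^3e^{a\|\boldsymbol z\|}.$$
Then $\mathrm E\boldsymbol s=\mathbf 0$, $\mathrm E\boldsymbol H(\mathbf 0)=\boldsymbol I$ and $\mathrm E\Gamma\le C$. The summands of $\boldsymbol s$, $\boldsymbol H(\mathbf 0)$ and $\Gamma$ have second and fourth moments at most $Cm_t$. So for $n_t\ge1$, these three quantities have fourth central moments at most $Cn_t^{-2}$. Since $|F''|\le F'$,
$$\|\boldsymbol H(\boldsymbol\vartheta)-\boldsymbol H(\mathbf 0)\|\le\Gamma\|\boldsymbol\vartheta\|\qquad\text{for }\|\boldsymbol\vartheta\|\le a .$$

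Let $\Gamma_0=\mathrm E\Gamma+1$ and $a_0=\min\{a,1/(4\Gamma_0)\}$. Outside an event of probability at most $Cn_t^{-2}$,
$$\Gamma\le\Gamma_0,\qquad\|\boldsymbol H(\mathbf 0)-\boldsymbol I\|\le\tfrac14,\qquad\|\boldsymbol s\|\le a_0/4 .$$
Then $\boldsymbol H\succeq\boldsymbol I/2$ on the ball of radius $a_0$. The concave loglikelihood has a unique maximizer $\hat{\boldsymbol\vartheta}$, which lies in this ball. The score equation gives
$$\|\hat{\boldsymbol\vartheta}\|\le2\|\boldsymbol s\|,\qquad\|\hat{\boldsymbol\vartheta}-\boldsymbol s\|\le2\|\boldsymbol s\|\big(\|\boldsymbol H(\mathbf 0)-\boldsymbol I\|+2\Gamma_0\|\boldsymbol s\|\big).$$

Let $T_0=\{t:v_t\le4\bar v_t\}$. For $t\in T_0$ and large $C_2$, clipping is inactive outside the exceptional event. On that event, we bound the estimator by the clipping level and the linear term by the Cauchy–Schwarz inequality. This gives, for $t\in T_0$,
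$$\hat\beta_{tj}=\beta_{tj}+Z_t+D_t,\qquad\mathrm ED_t^2\le C\bar v_t/n_t^2 .\tag{8}$$
Here $Z_t$ is the sample mean of
$$\phi_t=m_t^{-1}e_t\big[\tilde{\boldsymbol\Sigma}_t^{-1}(\boldsymbol x-\tilde{\boldsymbol x}_t)\big]_j,\qquad\mathrm E\phi_t=0,\qquad\mathrm E\phi_t^2\le Cv_t/m_t .$$
If $n_t<1$, then (8) follows directly from the clipping and this variance bound.

For $t\notin T_0$, put $\phi_t=Z_t=0$ and $D_t=\hat\beta_{tj}-\beta_{tj}$, so that $D_t^2\le C\bar v_t$. Let $\boldsymbol V=(\mathrm E\phi_t\phi_u)_{t,u}$.

• **Screening.** The same fourth moment calculation applies to the count and the first two empirical moments of the standardized covariates with $Y\in A_t$. It shows that $\frac12\boldsymbol\Sigma_t\preceq\hat{\boldsymbol\Sigma}_t\preceq2\boldsymbol\Sigma_t$ except with probability $Cn_t^{-2}$. When this holds, $v_t\le\bar v_t$ implies $t\in T$, and $t\notin T_0$ implies $t\notin T$. Define
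$$\tilde r^2=\frac{\|\boldsymbol V\|_F}{qn}+\frac1q\sum_t\frac{\bar v_t}{n_t^2}+\frac{\#\{t:v_t>\bar v_t\}}q .\tag{9}$$
We have shown that
$$\mathrm E\Big[\frac1q\sum_{t\in T}D_t^2\Big]+\frac{\mathrm E|T^c|}q\le C\tilde r^2 .\tag{10}$$

• **The bound $\tilde r\le Cr$.**

**Case I (cumulative model).** Put $G_t=\mathbb P(Y\le t)$. For $t\le u$,
$$\mathrm E[e_te_u\mid\boldsymbol x]=F(\eta_t)(1-F(\eta_u))\le CG_t(1-G_u).$$
Since $v_t\le C$ and $m_t\asymp G_t(1-G_t)$, condition C3 gives
$$|V_{tu}|\le\frac C{(1-G_t)G_u}\le Ck\Big(\frac1u+\frac1{k-t}\Big).$$
Summing the squares over $t\le u$ gives $\|\boldsymbol V\|_F^2\le Ck^2\log k$. Also $n_t\ge cn\min\{t,k-t\}/k$. Thus $\tilde r^2\le C(\sqrt{\log k}/n+k/n^2)\le Cr^2$.

**Case II (sequential model).** The residuals $e_t$ are orthogonal given $\boldsymbol x$. So $\boldsymbol V$ is diagonal, with $V_{tt}\le Ck\bar v_t$. Since $\sum_t\bar v_t^2\le Ck$ and $n_t\ge cn/k$, we get $\tilde r^2\le C(\sqrt k/n+k^2/n^2)\le Cr^2$.

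**Case III (adjacent categories model).** Here $\bar v_t=\bar v$ does not depend on $t$, and $r^2\asymp k\sqrt{\bar v}/n$. The matrix $\boldsymbol V$ is tridiagonal and positive semidefinite. By Theorem 3b),
$$\|\boldsymbol V\|_F^2\le3\sum_tV_{tt}^2\le Ck^2\sum_{t\in T_0}v_t^2\le Ck^4\bar v .$$
So the first term of (9) is at most $Cr^2$. The second is at most $C\bar vk^2/n^2\le Cr^4\le Cr^2$. By Theorem 3c) and d), the third vanishes unless $p\ge2$ and $\bar v=C_1n^{2/3}$. In that case Theorem 3b) bounds it by $Ck/\bar v\le Cr^2$.

• **The decision.** Assume $r\le\varepsilon$, since otherwise there is nothing to prove. Let $\boldsymbol\Pi$ be either projection, let $U$ be its statistic, and put $b^2=\|\boldsymbol\Pi\boldsymbol\beta_{\bullet j}\|^2/q$. Condition on $T$, and expand $U$ using (8) for the two independent fits.

For every vector $\boldsymbol w$ independent of $\boldsymbol Z''$,
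$$\mathrm E\Big(\frac{\boldsymbol w^\top\boldsymbol Z''}q\Big)^2\le\frac{\mathrm E\|\boldsymbol w\|^2}q\cdot\frac{\|\boldsymbol V\|_F}{qn}.$$
We apply this to $\boldsymbol w=\boldsymbol\Pi\boldsymbol\beta_{\bullet j}$ and $\boldsymbol w=\boldsymbol\Pi\boldsymbol D'$, and likewise with the two fits exchanged. Moreover,
$$\mathrm E\Big(\frac{\boldsymbol Z'^\top\boldsymbol\Pi\boldsymbol Z''}q\Big)^2=\frac{\operatorname{tr}(\boldsymbol\Pi\boldsymbol V\boldsymbol\Pi\boldsymbol V)}{(qn)^2}\le\frac{\|\boldsymbol V\|_F^2}{(qn)^2}.$$
The remaining terms are bounded by the Cauchy–Schwarz inequality. Altogether,
$$\mathrm E\big[|U-b^2|\ \big|\ T\big]\le C(b\,r_T+r_T^2),\qquad r_T^2=\frac{\|\boldsymbol V\|_F}{qn}+\frac1q\sum_{t\in T}\mathrm ED_t^2 .$$
By (10), $\mathrm Er_T^2\le Cr^2$. Therefore $\mathrm E[\,|U-b^2|/(b^2+\varepsilon^2)]\le Cr/\varepsilon$. By Markov's inequality and (10), with probability at least $1-Cr/\varepsilon$,
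$$|U-b^2|\le\frac{b^2+\varepsilon^2}{10}\ \text{ for all $2p$ statistics},\qquad\frac{4L^2|T^c|}q\le\frac{\varepsilon^2}{10}.$$

On this event, $b=0$ implies $U<\varepsilon^2/2$, and $b^2\ge0.9\,\varepsilon^2$ implies $U>\varepsilon^2/2$. A zero effect has $b=0$ for both projections. A global effect with $|\alpha_j|\ge\varepsilon$ has $b=0$ for $\boldsymbol\Pi_1$ and $b^2\ge0.9\,\varepsilon^2$ for $\boldsymbol\Pi_0$. If $\Delta_j\ge\varepsilon$, then $b^2\ge\Delta_j^2-4L^2|T^c|/q\ge0.9\,\varepsilon^2$ for $\boldsymbol\Pi_1$. Hence every $\varepsilon$-separated covariate is classified correctly. □
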